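# Limits of Supervised Summarization: A Sharp Sample Complexity Threshold for Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many summarized datasets are needed to learn a representation under which facility location exactly reproduces ground-truth summaries. Xu and Elhamifar train the representation to satisfy three sufficient conditions for recovery by a convex relaxation. We show that their intra-cluster margin lies at a statistical threshold. Consider learners that output a linear map with $W$ parameters, Euclidean distances, datasets of at most $N$ points, and a fixed small error. Assume that the embedding dimension exceeds a constant and that the local density of the data is bounded by a large constant. If the true map satisfies the three conditions, the optimal number of training datasets is $\Theta(W\log N)$. If the intra-cluster margin is enlarged by any fixed factor above one, the optimal number is $\Theta(WN)$, even though the relaxation is still exact under the true map. With bounded cluster sizes in place of bounded density, and embedding dimension at least $N$, an almost equal lower bound holds when facility location is solved exactly. In contrast, for square matrices and *squared* distances, $O(W\log N)$ datasets suffice whenever some map makes the relaxation recover the summaries.

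## 1 Introduction

Facility location summarizes a dataset by choosing a few representatives that encode the remaining points cheaply. The problem is NP-hard, but its convex relaxation [2] is often exact, and conditions for the exactness of such relaxations have been studied for fixed dissimilarities [3, 4].

**Supervised Facility Location.** Xu and Elhamifar [1] turned recovery conditions into a way of learning the dissimilarity. They proved that a medoid, an inter-cluster and an intra-cluster condition together guarantee recovery, and they train a linear map or a network by penalizing violations. The intra-cluster condition is restrictive: it confines a cluster $\mathcal G$ to a ball of radius $\lambda/|\mathcal G|$, where $\lambda$ is the price of a representative. A natural improvement would be a loss built on weaker conditions, ideally on exact recovery itself. We determine what this costs in training data, a question that [1] does not consider.

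**Learning Through Optimization.** Known bounds suggest that the cost should be small. For metrics learned from pairs or triplets, sample complexity is governed by the number of parameters [5, 6]. For decisions that maximize a score linear in $W$ parameters, a number of examples linear in $W$ suffices, however many decisions are feasible [7, 8]. These results do not cover our problem, because assignments are unobserved and Euclidean distances are not linear in the metric.

Two earlier lower bounds are closest to ours. Balcan et al. [9] show that the pseudo-dimension of one-parameter families of linkage algorithms can be logarithmic or linear in the instance size. Daniely and Shalev-Shwartz [7] use the abstract Cantor classes of [10] to show that learners confined to a hypothesis class can need many more examples than unrestricted learners.

**A Threshold at the Recovery Conditions.** We study learners that output a linear map and are judged by exact recovery. For data of bounded density and embedding dimension above a constant, we prove matching upper and lower bounds on both sides of the margin of [1]. The dependence on $N$ is logarithmic at that margin and linear at every larger one. The lower bound holds for every loss function and optimizer. In high dimension, it nearly persists with an exact combinatorial solver. For square matrices, squaring the distances removes it.

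**Remark 1** *Our lower bounds use several known ideas: the Cantor-class argument [7, 10], storing many bits in one real parameter [11], the sawtooth approximation of a parabola and its linear relaxation [12, 13], and blockwise and Toom–Cook multiplication [14, 15]. Průša and Werner [16] encode general linear programs in the facility location relaxation. Our encoding must also be Euclidean, use one common price, depend quadratically on a learned parameter, and almost satisfy the conditions of [1].*

**Paper Organization.** Section 2 recalls the relaxation and the recovery conditions. Section 3 states our results, Section 4 builds the hard distributions, and Section 5 concludes. The remaining proofs are in the supplementary materials.

## 2 Background on Facility Location

**Convex Relaxation.** For a dataset $\mathcal Y=\{y_1,y_2,\dots\}\subset\mathbb R^D$ and a matrix $A\in\mathbb R^{r\times D}$, let $d_{ij}=\|A(y_i-y_j)\|_2$. Fix $\lambda>0$. Facility location and its relaxation are

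$$\min_{\mathcal S}\ \lambda|\mathcal S|+\sum_j\min_{i\in\mathcal S}d_{ij},\tag{1}$$

$$\min_{z,\zeta}\ \lambda\sum_i\zeta_i+\sum_{i,j}d_{ij}z_{ij}\quad\text{s.t.}\quad 0\le z_{ij}\le\zeta_i\le1,\quad\sum_iz_{ij}=1.\tag{2}$$

Program (2) is the $p=\infty$ relaxation used in [1]. The second term of either objective is the *encoding cost*. We say that $A$ *recovers* $(\mathcal Y,\mathcal R)$ if every optimum of (2) has $\zeta=\mathbf 1_{\mathcal R}$. Then $\mathcal R$ is also the unique optimum of (1).

For any numbers $\theta_j$, define the *load* of $i$ as $\ell_i=\sum_j(\theta_j-d_{ij})_+$. At every feasible point, the objective of (2) equals

$$\sum_j\theta_j+\sum_i(\lambda-\ell_i)\zeta_i+\sum_{i,j}\big[(\theta_j-d_{ij})_+(\zeta_i-z_{ij})+(d_{ij}-\theta_j)_+z_{ij}\big].\tag{3}$$

**Recovery Conditions.** Let $\mathcal G_i$ be the set of points whose nearest representative is $i\in\mathcal R$, with ties broken by index. For $\eta\ge0$, we say that $\mathsf C(\eta)$ holds if, for every $i\in\mathcal R$:

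1. $\sum_{j\in\mathcal G_i}d_{ij}<\sum_{j\in\mathcal G_i}d_{i'j}$ for all $i'\in\mathcal G_i\setminus\{i\}$;
2. $d_{i'j}>d_{ij}+\lambda/|\mathcal G_i|$ for all $j\in\mathcal G_i$ and $i'\notin\mathcal G_i$;
3. $d_{i'j}\le d_{ij}+(1+\eta)\lambda/|\mathcal G_i|$ for all $i',j\in\mathcal G_i$.

By the triangle inequality, condition 3 says exactly that $\mathcal G_i$ has radius at most $(1+\eta)\lambda/|\mathcal G_i|$ about $i$.

The conditions of [1] are $\mathsf C(0)$, except that we make the first one strict to exclude ties. They imply recovery by the certificate of [1]. Take $\theta_j=d_{ij}+\lambda/|\mathcal G_i|$ for $j\in\mathcal G_i$. Representatives then have load $\lambda$ and other points have smaller load. So (3) forces every optimum to open only representatives and to serve each point within its cluster.

## 3 Sample Complexity of Supervised Facility Location

### 3.1 Problem Setting

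A learner receives $L$ independent pairs $(\mathcal Y,\mathcal R)$ with $|\mathcal Y|\le N$ from an unknown distribution. It outputs a matrix $A\in\mathbb R^{r\times D}$, where $r\le D$ and $W=rD$. This is the linear variant SupFL(L) of [1], with an arbitrary, possibly randomized, training procedure.

The *error* of $A$ is the probability that it does not recover a fresh pair. The *sample complexity* of a class of distributions is the least $L$ for which some learner has error at most $\varepsilon$, with probability at least $2/3$, on every distribution in the class.

We assume that a *target* matrix recovers almost every pair, and we define classes by what else holds almost surely under the target. A dataset has *density at most $\kappa$* if each of its points has at most $\kappa$ points, itself included, within distance $\lambda$.

### 3.2 Main Results

**Theorem 1** *For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Fix $\kappa\ge C$, and let $N\ge C$, $D\ge r\ge C$ and $1/N\le\varepsilon\le1/400$. For distributions of density at most $\kappa$ under the target, the sample complexity is*

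1. *$\Theta(W\log N/\varepsilon)$ if the target satisfies $\mathsf C(0)$;*
2. *$\Theta(WN/\varepsilon)$ if the target recovers the summaries and satisfies $\mathsf C(\eta)$;*
3. *$\Theta(WN/\varepsilon)$ if the target is only required to recover the summaries.*

*The implied constants depend only on $\eta$ and $\kappa$. The lower bounds hold for all $\varepsilon\le1/400$. They remain valid if the learner is told the clusters, and if $\lambda$ is chosen separately for each test dataset or replaced by the constraint $\sum_i\zeta_i=|\mathcal R|$.*

Thus enlarging the margin by one percent costs as much, up to constants, as dropping all three conditions. The next result shows that the jump is not caused by fractional solutions.

**Theorem 2** *For every $\eta\in(0,1]$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge C$, $D\ge r\ge C$ and $\varepsilon\le1/400$. Count $A$ as correct whenever $\mathcal R$ is the unique optimum of (1). Consider distributions whose target recovers the summaries through (2) and satisfies $\mathsf C(\eta)$ with clusters of at most $C$ points. Their sample complexity is $\Omega_{\eta,\gamma}(W\min\{N,r\}^{1-\gamma}/\varepsilon)$.*

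The upper bounds come from the following statement.

**Proposition 1** *Let $\varepsilon\le1/2$, and consider one of these properties of $A$ on a pair $(\mathcal Y,\mathcal R)$:*

- *(a) $\mathsf C(0)$ holds with clusters of at most $g$ points;*
- *(b) $A$ recovers the pair and the density is at most $\kappa$;*
- *(c) $\mathcal R$ is the unique optimum of (1).*

*Set $q=g$, $\kappa N$ or $N$, respectively. For some $L=O(W(q+\log(N/\varepsilon))/\varepsilon)$, with probability at least $2/3$, every matrix that has the property on all training pairs has it on a fresh pair with probability at least $1-\varepsilon$.*

Under $\mathsf C(0)$, density at most $\kappa$ implies clusters of at most $\kappa$ points. Hence (a) and (b) give the upper bounds of Theorem 1. Part (c) shows that Theorem 2 is tight up to $N^\gamma$ when $r\ge N$ and $\varepsilon\ge1/N$. By (a), setting $\eta=0$ in Theorem 2 restores the logarithmic dependence.

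The recovery theorem of [1] applies to any dissimilarity. For learning, the choice matters greatly.

**Theorem 3** *Let $r=D$ and $\varepsilon\le1/2$, and use $d_{ij}=\|A(y_i-y_j)\|_2^2$. If some target recovers almost every pair, then $O(W\log(N/\varepsilon)/\varepsilon)$ training pairs suffice. No assumption on margins, density or cluster sizes is needed.*

**Remark 2** *The lower bounds concern learners that output a linear map, and they measure exact recovery. The hard datasets have features at very fine scales. We make no claim about learners that output deep networks, or about approximate scores such as F1.*

## 4 Hard Distributions

We hide many bits in each of $\Omega(W)$ entries of the target. Each bit has two datasets. The target recovers the one indicated by the bit, and no suitably calibrated matrix recovers both. A learner must therefore guess every bit that it has not seen.

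### 4.1 Tests and Their Realization

**Tests.** A *test* has variables $x_1,\dots,x_n$, whose costs $c_k(t)$ are polynomials of degree at most two in a real parameter $t$. It also has equations $x(J_e)=x(J'_e)$. Here $x(J)=\sum_{k\in J}x_k$, and $J_e,J'_e$ are disjoint and not both empty. Let

$$P=\{x\in[0,1]^n:\ x(J_e)=x(J'_e)\le1\text{ for all }e\}.$$

The test *accepts* $t$ if $\langle c(t),x\rangle>0$ for all $x\in P\setminus\{0\}$. It *rejects* $t$ if $\langle c(t),x\rangle<0$ for some $x\in P$, and it rejects *integrally* if this $x$ can be taken binary.

A test has *degree* $\Delta$ if each equation has at most $\Delta$ variables and each variable occurs in at most $\Delta$ equations. It is *banded* if, moreover, indices in a common equation differ by at most $\Delta$.

For a finite bit string $\beta$, extended by zeros, put $t_\beta=\sum_{i\ge1}(1+\beta_i)4^{-i}\in[1/3,2/3]$.

**Lemma 1** *For each $i\ge1$ there are tests $T_{i,0},T_{i,1}$ such that $T_{i,\beta_i}$ accepts $t_\beta$ for every $\beta$, and every real $t$ is rejected by at least one of them. They can be chosen in any of three ways:*

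- *(a) with no equations and $O(4^i)$ variables;*
- *(b) banded, with degree $O(1)$ and $O(i)$ variables;*
- *(c) with integral rejection, degree $O_\gamma(1)$ and $O_\gamma(i^{1+\gamma})$ variables, for any $\gamma>0$.*

**Realization.** Given a subspace $E$ and a vector $v\notin E$, call $A$ *$\tau$-ideal* if it is an isometry on $E$, $Av\perp AE$ and $\|Av\|^2=\tau$. By rescaling the data, we may assume that $\lambda=4/(1+\eta/2)$.

**Lemma 2** *For $\eta\in(0,1]$ and $\Delta\ge2$ there is a constant $C$ with the following property. Every test of degree $\Delta$ with $n$ variables has a family $(\mathcal Y_\sigma,\mathcal R)$, defined for small $\sigma>0$, with at most $Cn$ points in $E+\mathbb Rv$. Here $\dim E\le Cn$, and $\dim E\le C$ for banded tests. For $\tau$-ideal $A$ with $\tau\in[0,9]$:*

1. *If the test accepts $\tau$, then for all small $\sigma$, $A$ recovers $(\mathcal Y_\sigma,\mathcal R)$ and satisfies $\mathsf C(\eta)$ with clusters of at most $C$ points. If the test is also banded, the density is at most $C$. If it has no equations, $\mathsf C(0)$ holds.*
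2. *Each $x\in P$ determines a feasible point of (2) with $\sum_i\zeta_i=|\mathcal R|$, which is integral if $x$ is. Its encoding cost minus that of $\mathcal R$ is $\sigma^4\langle c(\tau),x\rangle+O(\sigma^6)$, uniformly in $x$ and $\tau$.*

### 4.2 Proof of the Lower Bounds

Use family (a) of Lemma 1 for item 1 of Theorem 1, family (b) for items 2 and 3, and family (c) for Theorem 2. Choose $m$ so that all tests with $i\le m$ are realized with at most $N$ points, using a common space $E$ with $2\le\dim E\le r/2$. We can take $m=\Omega(\log N)$, $\Omega(N)$ and $\Omega(\min\{N,r\}^{1-\gamma})$, respectively.

**Targets.** Split the coordinates of $\mathbb R^D$ into those spanning $E$, a set $I$ of size $\lfloor r/4\rfloor$, and the remaining set $I'$. Then $|I||I'|\ge W/32$. Give each $w\in I\times I'$ a string $\beta^w\in\{0,1\}^m$, and write $t_w=t_{\beta^w}$.

The target $A_\beta$ maps $E$ and the coordinates in $I$ isometrically into $\mathbb R^r$. For $k\in I'$, it maps $\mathbf e_k$ to $\sum_{j\in I}(t_{(j,k)}/r)A_\beta\mathbf e_j$, plus a component in a spare orthogonal direction that makes the norm one.

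For $w=(j,k)$, put $v_w=(\mathbf e_j+\mathbf e_k)/20$. Then $A_\beta$ is $\tau_w$-ideal for $(E,v_w)$, with

$$\tau_w=(1+t_w/r)/200\le1/100.$$

**Test Datasets.** Substitute $t=r(200\tau-1)$ in $T_{i,b}$, and let $\mathcal Y_{w,i,b}$ be its realization with $v=v_w$. Consider the minimum of $\langle c,x\rangle$ over both tests for $i$ and over $x\in P$, with $x$ binary in family (c). It is continuous and negative in $\tau$, so it is bounded away from zero on $[0,9]$. By Lemma 2, one small $\sigma$ therefore has two properties:

- Every $A_\beta$ recovers every $\mathcal Y_{w,i,\beta^w_i}$ and meets the required conditions on it.
- For every $i$ and every $\tau$-ideal matrix with $\tau\in[0,9]$, one of $\mathcal Y_{w,i,0},\mathcal Y_{w,i,1}$ has a feasible point with $\sum\zeta=|\mathcal R|$ that beats the encoding cost of $\mathcal R$ by a fixed positive amount.

Distances are uniformly continuous functions of the Gram matrix of $A$ on $E+\mathbb Rv_w$. Hence there is $\delta_0>0$ for which the following holds.

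> $(*)$ If a positive multiple of this Gram matrix is within $\delta_0$ of a $\tau$-ideal one with $\tau\in[0,9]$, then for every $i$, $A$ fails on $\mathcal Y_{w,i,0}$ or on $\mathcal Y_{w,i,1}$.

The competitor opens the same total amount as $\mathcal R$. So the failure occurs for every $\lambda$, and also under the cardinality constraint. In family (c), it occurs for (1) as well.

**Calibration Datasets.** For vectors $p,p'$, consider the dataset $\{0,p/10,p'/10\}$ with the single representative $p/10$. Success on it, in any of the above senses, makes $p/10$ the unique medoid, which implies $\|Ap\|<\|Ap'\|$. Conversely, $\mathsf C(0)$ holds if $\max\{\|Ap\|,\|A(p-p')\|\}<\|Ap'\|\le2$.

Fix a unit vector $s_0\in E$ and $\delta\in(0,1/2]$. Let $s$ be uniform among the unit vectors of $E$ within distance $1/2$ of $s_0$. We use five types of pairs $(p,p')$:

$$(s,(1+\delta)s_0),\qquad(s_0,(1+\delta)s),\qquad(s\pm v_w,(1+\delta)(s\mp v_w)),\qquad(s_0+v_w,2s_0).$$

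By the converse above, every target satisfies $\mathsf C(0)$ on all of them. Call $A$ *calibrated at $w$* if it succeeds on each type with probability at least $3/4$.

Suppose that $A$ is calibrated at $w$. The last type gives $As_0\ne0$. After scaling so that $\|As_0\|=1$, it also gives $\|Av_w\|<3$. The other types show that each of

$$\big|\|As\|^2-\|s\|^2\big|\le3\delta,\qquad|\langle As,Av_w\rangle|=O(\delta)$$

holds with probability at least $1/2$.

A nonzero linear or quadratic form $Q$ on $E$ vanishes at $s$ with probability zero. By compactness of the set of forms of norm one, there is $c>0$, depending only on $\dim E$, such that $\Pr[|Q(s)|\le c\|Q\|]<1/2$ for all $Q\ne0$. Both forms above therefore have norm $O(\delta/c)$. For small $\delta$, calibration at $w$ thus implies the hypothesis of $(*)$.

**The Distribution.** Let $\pi=400\varepsilon$. With probability $1-\pi$, output a one-point dataset. Otherwise draw $w$ uniformly and toss a fair coin. On heads, output a calibration dataset of uniform type. On tails, output $\mathcal Y_{w,i,\beta^w_i}$ with $i\le m$ uniform. This distribution belongs to the required class, with target $A_\beta$. The clusters of each dataset are fixed by its construction, so revealing them gives no further information.

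Draw all $U=m|I||I'|$ bits uniformly, and let $L\le U/(10\pi)$. By Markov's inequality, with probability at least $0.9$, at least $U/2$ indices $(w,i)$ are unseen. Given the sample and the learner's output $A$, the unseen bits are independent and uniform.

Call an unseen index *bad* if $A$ is not calibrated at $w$ or fails on $\mathcal Y_{w,i,\beta_i^w}$. By $(*)$, each is bad independently with probability at least $1/2$. By Hoeffding's inequality, at least $U/8$ are bad with probability at least $1-e^{-U/16}\ge0.9$.

An uncalibrated $w$ contributes at least $\pi m/(40U)$ to the error. A bad index at a calibrated $w$ contributes $\pi/(2U)$. So, with probability at least $0.8$, the error is at least $\pi/320>\varepsilon$. The same holds for some fixed choice of the bits. Every learner therefore needs $L>U/(10\pi)=\Omega(Wm/\varepsilon)$. ∎

## 5 Conclusions

For linear representations and Euclidean data of bounded density, the intra-cluster margin of Xu and Elhamifar is the largest for which the number of training datasets grows logarithmically with their size. Any constant-factor enlargement makes the growth linear. For square matrices, squared distances allow the conditions to be dropped entirely, although our learner for that case is not computationally efficient.

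Two gaps remain. Without a density bound, the sample complexity under recovery alone lies between $WN$ and $WN^2$ at fixed error. We also do not know whether the dependence on $g$ in Proposition 1(a) is necessary.

## References

[1] C. Xu and E. Elhamifar. Deep supervised summarization: Algorithm and application to learning instructions. NeurIPS, 2019.

[2] E. Elhamifar, G. Sapiro and S. S. Sastry. Dissimilarity-based sparse subset selection. IEEE TPAMI, 2016.

[3] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. Information and Computation, 2015.

[4] P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: Integrality of clustering formulations. ITCS, 2015.

[5] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. NeurIPS, 2015.

[6] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

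[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[8] P. Fatemi, H. Maskan, S. Sra and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[9] M.-F. Balcan, V. Nagarajan, E. Vitercik and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. COLT, 2017.

[10] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. COLT, 2011.

[11] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[12] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

[13] B. Beach, R. Hildebrand and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

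[14] M. Fischer and L. Stockmeyer. Fast on-line integer multiplication. JCSS, 1974.

[15] D. Knuth. The Art of Computer Programming, Vol. 2, Section 4.3.3.

[16] D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM J. Optimization, 2019.

[17] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

---

# Supplementary Materials: Proofs of Theoretical Results

## A Proof of Lemma 1

Fix $i$ and $b$. Put $\nu=2(i-1)$, $\Gamma=2^{-\nu}\mathbb Z\cap[0,1]$, and

$$\tilde t=t-2^{-\nu}(3-2b)/4,\qquad F(s)=(\tilde t-s)^2-4^{-\nu}/12.$$

The fractional part of $2^\nu t_\beta$ lies in $[1/3,5/12]$ if $\beta_i=0$, and in $[7/12,2/3]$ if $\beta_i=1$. So for $t=t_\beta$ and $b=\beta_i$, every $s\in\Gamma$ has $|\tilde t-s|\ge2^{-\nu}/3$. This gives

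$$F(s)\ge(\tilde t-s)^2/4>0\quad\text{for all }s\in\Gamma.\tag{4}$$

On the other hand, for any $t\in[0,1]$ there are $b$ and $s\in\Gamma\setminus\{1\}$ with $|\tilde t-s|\le2^{-\nu}/4$. For these, $F(s)<0$.

We add to every test an unconstrained variable of cost $t(1-t)$. It rejects all $t\notin[0,1]$ integrally and does not affect acceptance at $t_\beta$. It remains to build tests that accept in situation (4) and reject whenever $F$ is negative somewhere on $\Gamma\setminus\{1\}$.

**Family (a).** Use one variable of cost $F(s)$ for each $s\in\Gamma$.

**Family (b).** This is the sawtooth relaxation [12, 13]. Let $T(s)=\min\{2s,2-2s\}$ and $H_\nu=\sum_{l=1}^\nu4^{-l}T^{\circ l}$. Then

$$H_\nu(s)=\big(T(s)+H_{\nu-1}(T(s))\big)/4.$$

The function $s(1-s)$ satisfies the same recursion. By induction, $H_\nu$ is its piecewise linear interpolant on $\Gamma$.

The slopes of $H_{\nu-1}$ are below one in absolute value, so $s+H_{\nu-1}(s)$ is increasing. A second induction shows that $H_\nu(s_0)$ is the maximum of $\sum_{l=1}^\nu4^{-l}s_l$ subject to $0\le s_l\le T(s_{l-1})$. Under these constraints and $s_0\in[0,1]$, the minimum of

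$$\tilde t^{\,2}-4^{-\nu}/12+(1-2\tilde t)s_0-\sum_{l=1}^\nu4^{-l}s_l\tag{5}$$

is therefore $\min_\Gamma F$.

We write the constraints homogeneously, with nonnegative copies and slacks:

$$h_l=h_{l-1},\qquad s_l+\bar s_l=h_l,\qquad s'_l=s_l,\qquad\bar s'_l=\bar s_l,$$

$$s_l+p_l=s_{l-1}+s'_{l-1},\qquad s_l+\bar p_l=\bar s_{l-1}+\bar s'_{l-1}.$$

The cost is (5), with its constant term multiplied by $h_0$. Ordering the variables by $l$ makes the test banded. A nonzero solution has $h_0>0$, and its cost is at least $h_0\min_\Gamma F$. Conversely, any solution with $h_0=1$ lies in $P$ after halving. This gives acceptance and rejection.

**Family (c).** We compute $s^2$ from the bits of $s$ by a circuit of almost linear size, in such a way that fractional solutions gain too little to make the cost negative.

Fix a variable $h$. A *table* on a constant number of bit variables is a list of allowed binary rows. It has one variable per row. Its equations say that the row variables sum to $h$, and that each bit equals the sum of the rows in which it is one. Every bit will belong to a table, so nonzero solutions have $h>0$. We normalize $h=1$, which makes each table a probability distribution on its rows.

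*Multipliers.* For two $\ell$-bit inputs, write $X,X'$ for the binary-weighted sums of their bits, which may be fractional. We construct $S(\ell)=O_\gamma(\ell^{1+\gamma})$ tables and a linear form $Z$, with coefficients at most $2^{O(\ell)}$ in absolute value, such that:

- every binary input extends to a binary solution;
- $Z=XX'$ in every solution in which the bits of $X$ are binary.

For bounded $\ell$, use one table on all the bits and let $Z$ be the expected product. Otherwise, cut each input into $k$ pieces and view them as the coefficients of a polynomial. Evaluate both polynomials at $0,\dots,2k-2$ with $O_k(1)$ ripple-carry additions, using one table per full adder. An adder preserves binary-weighted sums even in fractional solutions, and it maps binary inputs to binary outputs.

The values have $\ell/k+O_k(1)$ bits. Multiply them recursively, and define $Z$ by Lagrange interpolation at $2^{\lceil\ell/k\rceil}$. Both properties and the coefficient bound follow by induction. The size obeys $S(\ell)\le(2k-1)S(\ell/k+O_k(1))+O_k(\ell)$, which gives the claim for large $k$.

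Next we claim that, for every solution and every binary $X^*$,

$$|Z-X^*X'|\le K_\ell\sum_j|X_j-X_j^*|,\qquad K_\ell=2^{C_1\ell^{1+\gamma}},\tag{6}$$

where $C_1\ge2$ is an integer depending on $\gamma$. The left side is convex and the right side is affine on the solution polytope, so it suffices to check vertices.

Each equation has $O(1)$ nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have a common denominator at most $2^{O(S(\ell))}$. So the sum on the right is either zero or at least $2^{-O(S(\ell))}$. In the first case the left side vanishes. In the second it is at most $2^{O(S(\ell))}$. This proves (6).

*The test.* Take bits $x_1,\dots,x_\nu$, padded to a power of two with bits forced to zero, and let $s=\sum_j2^{-j}x_j$. Put $C_2=C_1+13$. Call a pair $(B,B')$ of aligned dyadic index blocks of common length $\ell$ *far* if

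$$\omega:=\max B'-\max B\ge C_2\ell^{1+\gamma}.$$

The maximal far squares $B\times B'$ are disjoint, and they cover every $(j,j')$ with $j'-j\ge C_2$. Attach a multiplier to each, with $B$ as its first input.

The parent of a maximal square is not far, so $\omega<C_2(2\ell)^{1+\gamma}+\ell$. Each $B$ thus has $O(\ell^\gamma)$ partners. The total size is $\sum_\ell O(\nu/\ell)\,\ell^\gamma\,\ell^{1+\gamma}=O(\nu^{1+2\gamma})$, where $\ell$ ranges over powers of two.

Also put a table, with all rows allowed, on each window of $C_2$ consecutive bits, or on all the bits if there are fewer. Equate the marginals of consecutive windows on their overlap.

Define a linear form $Q$ from the expansion of $s^2$, as follows:

- A diagonal term contributes $4^{-j}x_j$.
- An uncovered pair $j<j'$ contributes $2\cdot2^{-j-j'}$ times its window probability of being $(1,1)$.
- A maximal far square contributes $2\cdot2^{-\max B-\max B'}Z_{B,B'}$.

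The cost of the test is $(\tilde t^{\,2}-4^{-\nu}/12)h-2\tilde ts+Q$.

*Rejection.* Every $s\in\Gamma\setminus\{1\}$ extends to a binary point of $P$. There $Q=s^2$, so the cost is $F(s)$.

*Acceptance.* Assume situation (4). Let $x^*$ consist of the first $\nu$ binary digits of $t_\beta$, padded with zeros. All base-four digits of $t_\beta$ are 1 or 2, so $t_\beta$ is at distance at least $2^{-j}/6$ from $2^{-j}\mathbb Z$ for every $j$.

If a binary string $x$ first differs from $x^*$ at position $j$, then $t_\beta$ and $s+2^{-\nu}(3-2b)/4$ lie in different dyadic intervals of length $2^{-j}$. Hence $|\tilde t-s|\ge2^{-j}/6$, and (4) gives

$$F(s)\ge\frac1{192}\sum_j4^{-j}|x_j-x^*_j|.\tag{7}$$

Now take any fractional solution, and set $\delta_j=|x_j-x_j^*|$. Gluing the window distributions as a Markov chain gives a random binary string with these window marginals. Let $\hat s$ be its value. By (7), $\mathbb E F(\hat s)\ge\frac1{192}\sum_j4^{-j}\delta_j$.

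Only far squares contribute to $Q-\mathbb E\hat s^2$. For such a square, let $X^*$ be the value of $x^*$ on $B$. By (6), $Z_{B,B'}$ is within $K_\ell\sum_{j\in B}\delta_j$ of $X^*X'$. The same holds for the expected product of the two random blocks, because $K_\ell\ge4^\ell$. Therefore

$$|Q-\mathbb E\hat s^2|\le\sum_j4^{-j}\delta_j\sum_\ell\ \sum_{\omega\ge C_2\ell^{1+\gamma}}4K_\ell2^{-\omega}\le\frac1{512}\sum_j4^{-j}\delta_j.$$

The cost is thus at least $\mathbb E F(\hat s)/2>0$.

Finally, replace each frequently used variable by a chain of equal copies. This bounds the degree and increases the size by a constant factor. Running the construction with $\gamma/2$ completes the proof. ∎

## B Proof of Lemma 2

We first build a dataset in $E$ whose optimal solutions correspond to the points of $P$. We then perturb it to introduce the costs.

**Parameters.** Put $\mu=\lambda/4\in[2/3,1)$, so that $(1+\eta)\mu>1$. Choose $\xi>0$ small in terms of $\eta$ and $\Delta$. Then choose an integer $g\ge20$ such that $\rho=\lambda/(6g)$ satisfies $(144\Delta^2+4)\rho<\xi$. The constants in $O(\xi)$ below depend only on $\Delta$.

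Give variable $k$ an *anchor* $p_k$. For banded tests, the anchors lie in order on a line, with spacing $12\rho$. Otherwise, they are orthogonal vectors of length $12\rho$. Distinct anchors are at least $12\rho$ apart, and those of a common equation are at most $12\Delta\rho$ apart. The anchor $p_e$ of an equation is that of one of its variables.

From an orthonormal family orthogonal to the anchors, choose vectors $n_1,\dots,n_{g-2}$, a vector $q_k$ for each variable, and a vector $f_e$ for each equation. They are distinct, except that two variables, or two equations, may share a vector if their anchors are at least 2 apart. This takes $O(n+g)$ dimensions. For banded tests, greedy coloring reduces the dimension to $O_{\eta,\Delta}(1)$.

**Clusters.** The cluster of variable $k$ has the $g$ points

$$o_k=p_k-2\rho q_k,\qquad u_k=p_k+2\rho q_k,\qquad w_{k,l}=p_k+4\rho n_l+\chi_lq_k\quad(1\le l\le g-2).$$

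Here $(\chi_1,\dots,\chi_4)=(-\rho,-\rho,\rho,\rho)$ and $\chi_l=0$ for $l>5$. The value $\chi_5\in(-\rho,0]$ depends on $k$ and is chosen below.

The cluster of equation $e$ has the four points

$$a=p_e+f_e+\xi\sum_{k\in J_e}q_k,\qquad b=p_e+f_e+\xi\sum_{k\in J'_e}q_k,\qquad a^\pm=a+\sqrt{\Lambda^2-\alpha^2}\,f_e\pm\alpha n_1.$$

Here $\Lambda=1+\xi$, and the positive numbers $\theta_a,\theta_b,\alpha$ are defined by

$$\theta_a^2=\|a-p_e\|^2-3\xi\rho,\qquad\theta_b^2=\|b-p_e\|^2-3\xi\rho,\qquad2\alpha=d(a,b)+2\Lambda-\theta_a-\theta_b.$$

For small $\xi$, both $\theta_a$ and $\theta_b$ lie in $(1-\xi,\Lambda)$, and both $d(a,b)$ and $\alpha$ are positive and $O(\xi)$. Moreover, $d(a,a^\pm)=\Lambda$ and $d(b,a^\pm)=\sqrt{\Lambda^2+d(a,b)^2}$. The summary $\mathcal R$ consists of all the points $o_k$ and $a$.

**Dual Certificate.** Define $\theta_j$ by the following table. We claim that $d_{ij}<\theta_j$ for the listed points $i$, and that $d_{ij}>\theta_j$ for all others.

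| Point $j$ | $\theta_j$ | Listed points $i$ |
|---|---|---|
| in the cluster of $k$ | $d(o_k,j)+6\rho$ | the cluster of $k$ |
| $a$ | $\theta_a$ | $a$, $b$, and $u_k$ for $k\in J_e$ |
| $b$ | $\theta_b$ | $a$, $b$, and $u_k$ for $k\in J'_e$ |
| $a^\pm$ | $2\mu+\alpha$ | the cluster of $e$ |

A variable cluster has radius at most $5\rho$ about $o_k$. It is at distance at least $12\rho$ from other variable clusters, and at least 1 from equation clusters. This proves the first row.

The points $a,b$ are within $O(\xi)$ of $p_e+f_e$, and $a^\pm$ are within $O(\xi)$ of $p_e+2f_e$. So $a^\pm$ are within $1+O(\xi)$ of every point of their cluster, and at distance at least $2-O(\xi)$ from all other points. Since $1<2\mu<2$, the last row follows. Likewise, $a$ and $b$ are at distance at least $\sqrt2-O(\xi)$ from other equation clusters, and at least $\Lambda$ from $a^\pm$.

It remains to compare $a$ with a point $y$ in the cluster of $k$. Let $\chi=\langle y-p_k,q_k\rangle$. Let $\iota=1$ if $q_k$ occurs in the sum defining $a$, and $\iota=0$ otherwise. Then

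$$\|y-a\|^2-\theta_a^2=\|p_k-p_e\|^2+\|y-p_k\|^2+3\xi\rho-2\xi\chi\iota.\tag{8}$$

This is positive if $\iota=0$. It is also positive if $y\ne u_k$, since then $\chi\le\rho$. If $\iota=1$ and $k\notin J_e$, it is positive because $\|p_k-p_e\|\ge2-12\Delta\rho>1$. For $y=u_k$ with $k\in J_e$, it lies in $[-\xi\rho,0)$ by the choice of $\rho$. The same argument applies to $b$, which proves the claim.

**Loads.** Each $o_k$ has load $6\rho g=\lambda$. Each $w_{k,l}$ has smaller load, because its total distance to its cluster is at least $\sqrt{32}\rho(g-3)>5\rho(g-1)$. The load of $a$ is

$$\theta_a+\theta_b-d(a,b)+2(2\mu+\alpha-\Lambda)=\lambda.$$

The load of $b$ is smaller, since $d(b,a^\pm)>\Lambda$. The load of $a^\pm$ is $(2\mu+\alpha)+(2\mu-\alpha)=\lambda$.

Let $M_k$ be the load that $u_k$ receives from equation clusters. It does not depend on $\chi_5$, and (8) gives $0\le M_k\le\Delta\xi\rho\le\rho/2$. Define

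$$\phi(\chi)=\sqrt{16\rho^2+(2\rho-\chi)^2}-\sqrt{16\rho^2+(2\rho+\chi)^2}.$$

This function is odd, has negative derivative on $[-\rho,\rho]$, and satisfies $\phi(-\rho)=(5-\sqrt{17})\rho>\rho/2$. Summing over the cluster of $k$ gives

$$\mathrm{gap}_k:=\sum_j\big(d(u_k,j)-d(o_k,j)\big)=\sum_l\phi(\chi_l)=\phi(\chi_5).$$

Choose $\chi_5$ so that $\mathrm{gap}_k=M_k$. The load of $u_k$ is then $\lambda-\mathrm{gap}_k+M_k=\lambda$.

**Optimal Face.** By (3), the objective is at least $\sum_j\theta_j$. Equality holds exactly when $\zeta$ vanishes on all the points $w_{k,l}$ and $b$, $z_{ij}=\zeta_i$ on the listed pairs, and $z_{ij}=0$ elsewhere. Write $x_k=\zeta_{u_k}$. The constraints $\sum_iz_{ij}=1$ then read

$$\zeta_{o_k}=1-x_k,\qquad x(J_e)=x(J'_e)=1-\zeta_a=\zeta_{a^+}+\zeta_{a^-}.$$

These can be solved exactly when $x\in P$, so they describe the optimal face. Throughout the face, $\sum_i\zeta_i=|\mathcal R|$. Its only point with $x=0$ has $\zeta=\mathbf 1_{\mathcal R}$. To $x\in P$ we associate the solution with $\zeta_{a^-}=0$, which is integral if $x$ is.

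**Perturbation.** In the cluster of $k$, add $\sigma\sqrt{\pi_l}\,v$ to $w_{k,l}$ for $l\le4$, and add $\sigma^4\chi'$ to $\chi_5$. Take

$$(\pi_1,\dots,\pi_4)=(\pi_0+\omega+\sigma^2\omega'',\ \ \pi_0-\omega,\ \ \pi_0+\omega',\ \ \pi_0-\omega'),$$

where $\pi_0>|\omega|+|\omega'|$. Put $\psi(y)=\sqrt{25\rho^2+y}-\sqrt{17\rho^2+y}$. Under a $\tau$-ideal matrix,

$$\begin{aligned}\mathrm{gap}_k-M_k&=\psi(\sigma^2\pi_1\tau)+\psi(\sigma^2\pi_2\tau)-\psi(\sigma^2\pi_3\tau)-\psi(\sigma^2\pi_4\tau)+\phi(\chi_5+\sigma^4\chi')-\phi(\chi_5)\\&=\sigma^4\big[\phi'(\chi_5)\chi'+\psi'(0)\omega''\tau+\psi''(0)(\omega^2-\omega'^2)\tau^2\big]+O(\sigma^6).\end{aligned}$$

The numbers $\phi'(\chi_5)$, $\psi'(0)$ and $\psi''(0)$ are nonzero. So we can choose $\chi',\omega,\omega',\omega''$ to make the bracket equal to $c_k(\tau)$. The $\tau^2$ term is where the square root in the distance is essential.

For small $\sigma$, the constructed clusters satisfy conditions 2 and 3 with slack:

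- In a variable cluster, $d(o_k,j)+6\rho\le11\rho+o(1)$, while outside points are at distance at least $12\rho$. The radius is below $6\rho=\lambda/g$.
- In an equation cluster, $d(a,b)+\mu<1$ and $\Lambda+\mu<2-O(\xi)$, which gives condition 2. The radius is $\Lambda<(1+\eta)\mu$.

In particular, these are the nearest-representative clusters of $\mathcal R$.

On the optimal face, the moved points are closed, and they are served by $o_k$ and $u_k$ in proportions $1-x_k$ and $x_k$. The encoding cost was constant on the face before the perturbation. It now exceeds that of $\mathcal R$ by $\sum_kx_k(\mathrm{gap}_k-M_k)$. This proves part 2.

Suppose that the test accepts $\tau$. The polytope in (2) has finitely many vertices. For small $\sigma$, those outside the face remain suboptimal, and those on the face with $x\ne0$ cost more than $\mathcal R$. Hence $A$ recovers $\mathcal R$. Condition 1 follows, since otherwise exchanging a representative within its cluster would give another optimum.

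Without equations there are only variable clusters, so $\mathsf C(0)$ holds. For a banded test, a ball of radius $\lambda$ meets the clusters of $O(1/\rho)$ anchors, and each anchor carries at most $g+4\Delta$ points. This bounds the density and proves part 1. ∎

## C Proof of Proposition 1

**Sign Patterns.** A function of *length* $q$ has the form $f(A)=c_0+\sum_{l\le q}c_l\|Av_l\|$. We claim that $k$ such functions take at most $(O(4^q(k+W)/W))^W$ sign patterns. For each $f$, form

$$\Phi(X,A)=\prod_{\epsilon\in\{\pm1\}^q}\Big(X-c_0-\sum_l\epsilon_lc_l\|Av_l\|\Big).$$

This is monic in $X$, and its coefficients are polynomials in $A$ of degree at most $2^q$.

On a connected set where these coefficients have constant signs, the multiplicity of the root $X=0$ is constant. The roots are continuous in $A$, so a nonzero root stays nonzero locally. Since the multiplicity is constant, a zero root also stays zero locally. Thus $f$ has constant sign on the set.

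The sign conditions of $s>W$ polynomials of degree at most $d$ in $W$ variables have at most $(O(sd/W))^W$ connected components in total [17]. The claim follows.

**Counting Behaviors.** Fix $2L$ pairs, with $L\ge W$. First fix the signs of all functions $d_{ij}-d_{i'j}-c$ with $c\in\{0,\lambda,\lambda/2,\dots,\lambda/N\}$. These signs determine the nearest-neighbor orders, the clusters, conditions 2 and 3 of $\mathsf C(0)$, and the pairs within distance $\lambda$. Each property is then decided by $N2^{O(q)}$ further functions of length $O(q)$ per dataset:

- For (a), use the medoid comparisons.
- For (b), an optimum never has $z_{ij}>0$ with $d_{ij}>\lambda$, since moving that mass to $z_{jj}$ is cheaper. If the density is at most $\kappa$, the remaining polytope has $O(\kappa N)$ variables and inequalities, hence $2^{O(\kappa N)}$ vertices. Compare their costs pairwise.
- For (c), compare $\mathcal R$ with every other subset.

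Multiplying the counts for the two stages, the property takes at most $\Pi=(2^qNL/W)^{O(W)}$ patterns on the $2L$ pairs. By the double-sampling bound [18], for $L\ge8/\varepsilon$ the conclusion of the proposition fails with probability at most $2\Pi\,2^{-\varepsilon L/2}$. This is below $1/3$ for the stated $L$. ∎

## D Proof of Theorem 3

We adapt the compression argument for linear predictors [7] to unobserved assignments. Treat $M=A^\top A$ and the price $\lambda'$ as unknowns in dimension $d=D(D+1)/2+1$. The cost of each vertex of (2) is linear in $(M,\lambda')$.

For a pair $(\mathcal Y,\mathcal R)$ and an assignment $\pi:\mathcal Y\to\mathcal R$, define $K(\mathcal Y,\mathcal R,\pi)$ as follows. It consists of all $M\succeq0$ and $\lambda'\ge1$ for which every vertex with $\zeta\ne\mathbf 1_{\mathcal R}$ costs at least one more than $(\mathcal R,\pi)$. This set is closed and convex. Any of its points gives a matrix $A=(\lambda M/\lambda')^{1/2}$ that recovers the pair.

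With the target's nearest-representative assignments, the sets $K$ of all training pairs contain a large multiple of the target's parameters. Let $x^*$ be the point of least norm in their intersection. Apply Helly's theorem to these sets together with the open ball of radius $\|x^*\|$ about the origin. It gives at most $d$ of the sets whose intersection misses the ball. The least-norm point of that intersection is also $x^*$.

On any $d$ pairs, nearest-representative assignments are determined by the signs of at most $dN^3$ linear functions of $M$. So only $N^{O(d)}$ tuples of assignments can occur. The learner enumerates all subsamples of at most $d$ pairs and all such tuples, and computes the least-norm point whenever it exists. It returns a candidate that recovers every training pair. We have shown that one exists.

Each candidate is independent of the pairs outside its subsample. The probability that some candidate with error above $\varepsilon$ recovers all training pairs is therefore at most

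$$(eL/d)^d\,N^{O(d)}\,e^{-\varepsilon(L-d)}.$$

This is below $1/3$ for some $L=O(W\log(N/\varepsilon)/\varepsilon)$. ∎
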